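# A Short Proof of the Asymptotics for Hazard Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazard regression (HARE) fits the conditional log-hazard function of a censored survival time by maximum likelihood over tensor products of polynomial splines. For saturated, nonadaptive models, Truong and Stone (1996) obtained error bounds for the spline approximation, $L_2$ and $L_\infty$ rates of convergence, and asymptotic normality of the estimated log-hazard, hazard, cumulative hazard, survival and density functions. We give a short, self-contained proof of all three of their theorems. One contraction argument in the maximum norm controls both the approximation error and the estimation error, and the five estimates are then treated together. The proof also works under weaker smoothness and growth conditions.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

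*Key words and phrases.* Asymptotic normality; Band matrix; Censoring; Contraction; Maximum likelihood; Tensor product spline.

## 1 Introduction

Consider a subject with a vector $\mathbf x$ of $M\ge0$ covariates, a survival time $T\ge0$ and an independent censoring time $C\ge0$. We observe only $\mathbf x$, $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. Write $f(t|\mathbf x)$ and $S(t|\mathbf x)$ for the density and survival functions of $T$. The log-hazard function $\phi=\log(f/S)$ determines the hazard, cumulative hazard, survival and density functions through
$$
\lambda=e^{\phi},\qquad H(t|\mathbf x)=\int_0^t\lambda(u|\mathbf x)\,du,\qquad S=e^{-H},\qquad f=\lambda S. \tag{1.1}
$$

Kooperberg et al. (1995a) proposed fitting $\phi$ by splines, and Kooperberg et al. (1995b) found the $L_2$ rate of convergence of the nonadaptive estimate. Truong and Stone (1996) added $L_\infty$ rates and limit distributions for saturated models, which use the full tensor product space. Their proof builds on Stone (1989, 1990, 1991) and has fifteen lemmas. It bounds the approximation error by a continuation and compactness argument. It bounds the estimation error by importing the $L_2$ theory and refining it with third derivatives of the log-likelihood. It analyzes the variance of the score with a differential equation and with martingales under a second probability measure.

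The present proof uses none of these steps. It rests on three observations.

1. Near a given spline, the log-likelihood and its expectation have the same algebraic form. For any function of this form, a Newton map is a contraction in the maximum norm. This one fact gives the approximation bound, the existence of the estimate, its uniform rate and its linear expansion.
2. A direct calculation gives the variance of the score up to a factor tending to one, so separate upper and lower bounds are unnecessary.
3. The five functions of interest all have gradients that are bounded and Lipschitz in the $\ell_1$ norm. One argument therefore proves all five limit theorems.

From outside the paper we use only the basic properties of B-splines listed in Section 2.2, the contraction principle, Bernstein's inequality and Lindeberg's theorem.

The individual tools have a history. Foutz (1977) solved likelihood equations by the inverse function theorem. Strawderman and Tsiatis (1996b) extended this method to growing dimension, and Kuchibhotla (2018) derived deterministic expansions of M-estimators from the contraction principle. The closest work in method is that of Strawderman and Tsiatis (1996a, b); the first of these papers proves uniform consistency and pointwise normality for a spline hazard estimate with one time-dependent covariate. Lemma 1 below is the band matrix argument of Demko et al. (1984), and the corresponding bound for splines goes back to de Boor (1976). The linear approximation to the estimate, and the use of Bernstein's inequality to bound it, are taken from Truong and Stone (1996). The dyadic argument in Section 4 is Kolmogorov's. For related local theory, see Huang (2003) on least squares and Cattaneo et al. (2024) on general regression losses, which depend on the fitted function at one point per observation. Our contribution is the reduction of the whole HARE theory to these few steps. Like Truong and Stone, we consider only saturated models.

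Section 2 gives the conditions and the three theorems. Sections 3, 4 and 5 prove them in turn.

## 2 Statements of results

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For matrices, $\|\cdot\|$ is the largest absolute row sum, which is the operator norm for $|\cdot|_\infty$. For functions on $\mathcal T\times\mathcal X=[0,1]\times[0,1]^M$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. All statements concern large $n$. Unless we say otherwise, implied constants do not depend on $n$, on indices or on arguments.

### 2.1 Expected log-likelihood function

The data $(Y_i,\delta_i)$, $1\le i\le n$, come from independent subjects with nonrandom covariates $\mathbf x_i\in\mathcal X$. A candidate log-hazard function $g$ has log-likelihood and expected log-likelihood
$$
\ell(g)=\sum_i\Big(\delta_i\,g(Y_i|\mathbf x_i)-\int_0^{Y_i}e^{g(u|\mathbf x_i)}\,du\Big),\qquad \Lambda(g)=E\,\ell(g).
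$$
Conditions 1–5 below are those of Truong and Stone (1996).

**Condition 1.** *On $\mathcal T\times\mathcal X$, $f$ is bounded, and $f$ and $S$ have positive lower bounds.*

**Condition 2.** *$P(C\le1\mid\mathbf x)=1$ for all $\mathbf x\in\mathcal X$, and $\inf_{\mathbf x}P(C=1\mid\mathbf x)>0$.*

Thus $Y_i\le1$, $\lambda\asymp1$, and $P(Y_i\ge u)\asymp1$ for $0\le u\le1$.

### 2.2 Polynomial splines and their tensor products

Fix integers $m>q\ge-1$ and divide $[0,1]$ into $K=K_n$ equal intervals. Consider the functions that are polynomials of degree at most $m$ on each interval and, if $q\ge0$, have $q$ continuous derivatives. Let $B_1,\dots,B_J$ be the B-spline basis of this space, so that $J\asymp K$. We use the following standard properties [de Boor (1978); DeVore and Lorentz (1993), Chapter 5]:

- The $B_j$ are nonnegative and sum to one.
- Each $B_j$ vanishes outside an interval of length $(m+1)/K$.
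- $B_jB_k=0$ if $|j-k|>m$.
- $\int_0^1(\sum_j\beta_jB_j)^2\asymp|\boldsymbol\beta|^2/J$ for $\boldsymbol\beta\in\mathbf R^J$.

Put $d=M+1$ and $I=J^d$. For $j=(j_0,\dots,j_M)\in\{1,\dots,J\}^d$, let $B_j(t|\mathbf x)=B_{j_0}(t)B_{j_1}(x_1)\cdots B_{j_M}(x_M)$, and collect these products in a vector $\mathbf B$. The estimation space $G$ consists of the functions $g_{\boldsymbol\theta}=\boldsymbol\theta\cdot\mathbf B$, $\boldsymbol\theta\in\mathbf R^I$. Applying the properties above in each coordinate, we see that $B_jB_k=0$ if $|j-k|_\infty>m$, and that
$$
|\mathbf B|_1=1,\qquad \|g_{\boldsymbol\theta}\|_\infty\le|\boldsymbol\theta|_\infty,\qquad \|g_{\boldsymbol\theta}\|_2^2\asymp|\boldsymbol\theta|^2/I. \tag{2.1}
$$

**Condition 3.** *Uniformly over $h$ in the span of the products $B_{j_1}(x_1)\cdots B_{j_M}(x_M)$, and over $j_1,\dots,j_M$,*
$$
\sum_ih^2(\mathbf x_i)\asymp n\int_{\mathcal X}h^2,\qquad \sum_iB_{j_1}(x_{i1})\cdots B_{j_M}(x_{iM})=O(nJ^{-M}).
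$$

### 2.3 Spline approximation

Let $\phi^*=g_{\boldsymbol\theta^*}$ maximize $\Lambda$ over $G$, and obtain $\lambda^*,H^*,S^*,f^*$ from $\phi^*$ by (1.1). The existence and uniqueness of $\phi^*$ are proved in Section 3.

**Condition 4.** *$\phi$ has continuous derivatives through order $m$, those of order $m$ are Hölder continuous with exponent $\beta\in(0,1]$, and $p=m+\beta>d/2$.*

**Condition 5.** *$I\to\infty$, and $I^2=o(n^{1-\epsilon})$ for some $\epsilon>0$.*

Put $\rho=\min_{g\in G}\|g-\phi\|_\infty$. Since $\phi$ is uniformly continuous, $\rho\to0$: take $g=\sum_j\phi(\mathbf z_j)B_j$ with $\mathbf z_j$ in the support of $B_j$.

**Theorem 1.** *Suppose Conditions 1–5 hold. Then*
$$
\|\psi^*-\psi\|_\infty=O(\rho),\qquad \psi\in\{\phi,\lambda,H,S,f\}. \tag{2.2}
$$

### 2.4 Maximum likelihood estimation

Let $\widehat\phi=g_{\widehat{\boldsymbol\theta}}$ maximize $\ell$ over $G$, and obtain $\widehat\lambda,\widehat H,\widehat S,\widehat f$ from $\widehat\phi$ by (1.1).

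**Theorem 2.** *Suppose Conditions 1–5 hold. Then $\widehat{\boldsymbol\theta}$ exists and is unique with probability tending to one, and*
$$
|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*|=O_p(I/\sqrt n), \tag{2.3}
$$
$$
\|\widehat\psi-\psi^*\|_2=O_p\big(\sqrt{I/n}\big),\qquad \psi\in\{\phi,\lambda,f\}, \tag{2.4}
$$
$$
|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*|_\infty=O_p\big(\sqrt{n^{-1}I\log I}\big), \tag{2.5}
$$
$$
\|\widehat\psi-\psi^*\|_\infty=O_p\big(\sqrt{n^{-1}I\log I}\big),\qquad \psi\in\{\phi,\lambda,f\}. \tag{2.6}
$$
*Moreover, for each $\mathbf x\in\mathcal X$,*
$$
\max_{t\in\mathcal T}|\widehat\psi(t|\mathbf x)-\psi^*(t|\mathbf x)|=O_p\big(\sqrt{J^M/n}\big),\qquad \psi\in\{H,S\}. \tag{2.7}
$$

### 2.5 Asymptotic distributions of HARE estimates

Let $\lambda_{\boldsymbol\theta},H_{\boldsymbol\theta},S_{\boldsymbol\theta},f_{\boldsymbol\theta}$ correspond to $g_{\boldsymbol\theta}$ under (1.1), and put $\mathbf h_{\boldsymbol\theta}(t|\mathbf x)=\int_0^t(\lambda_{\boldsymbol\theta}\mathbf B)(u|\mathbf x)\,du$. At a given point $(t,\mathbf x)$ we have $\psi^*=\Gamma(\boldsymbol\theta^*)$ and $\widehat\psi=\Gamma(\widehat{\boldsymbol\theta})$, with $\Gamma$ as in the following table.

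| $\psi$ | $\Gamma(\boldsymbol\theta)$ | $\nabla\Gamma(\boldsymbol\theta)$ |
|---|---|---|
| $\phi$ | $g_{\boldsymbol\theta}$ | $\mathbf B$ |
| $\lambda$ | $\lambda_{\boldsymbol\theta}$ | $\lambda_{\boldsymbol\theta}\mathbf B$ |
| $H$ | $H_{\boldsymbol\theta}$ | $\mathbf h_{\boldsymbol\theta}$ |
| $S$ | $S_{\boldsymbol\theta}$ | $-S_{\boldsymbol\theta}\mathbf h_{\boldsymbol\theta}$ |
| $f$ | $f_{\boldsymbol\theta}$ | $f_{\boldsymbol\theta}(\mathbf B-\mathbf h_{\boldsymbol\theta})$ |

The information matrix is
$$
\mathbf I(\boldsymbol\theta)=\sum_i\int_0^1(\lambda_{\boldsymbol\theta}\mathbf B\mathbf B^\top)(u|\mathbf x_i)\,P(Y_i\ge u)\,du .
$$
The asymptotic standard deviation $\mathrm{ASD}$ and the standard error $\mathrm{SE}$ of $\widehat\psi(t|\mathbf x)$ are the values of $\{\nabla\Gamma(\boldsymbol\theta)^\top\mathbf I(\boldsymbol\theta)^{-1}\nabla\Gamma(\boldsymbol\theta)\}^{1/2}$ at $\boldsymbol\theta^*$ and at $\widehat{\boldsymbol\theta}$, respectively.

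**Theorem 3.** *Suppose Conditions 1–5 hold. Fix $\psi\in\{\phi,\lambda,H,S,f\}$ and $(t,\mathbf x)\in\mathcal T\times\mathcal X$, with $t>0$ if $\psi$ is $H$ or $S$. Then*
$$
\frac{\widehat\psi(t|\mathbf x)-\psi^*(t|\mathbf x)}{\mathrm{ASD}}\xrightarrow{d}N(0,1),\qquad \frac{\mathrm{SE}}{\mathrm{ASD}}=1+o_p(1). \tag{2.8}
$$

## 3 Proof of Theorem 1

Conditions 1–5 are in force from here on. Define measures $\widehat\mu$ and $\mu$ on $\mathcal T\times\mathcal X$ by their integrals,
$$
\widehat\mu(h)=\frac In\sum_i\int_0^{Y_i}h(u|\mathbf x_i)\,du,\qquad \mu(h)=E\,\widehat\mu(h).
$$
Since $P(Y_i\ge u)\asymp1$, Condition 3 (applied for each fixed $u$) and (2.1) give
$$
\mu(g_{\boldsymbol\tau}^2)\asymp|\boldsymbol\tau|^2,\qquad \mu(B_j)=O(1). \tag{3.1}
$$
By the independence of $T_i$ and $C_i$, every bounded measurable function $h$ on $[0,1]$ satisfies
$$
E[\delta_ih(Y_i)]=\int_0^1h(u)f(u|\mathbf x_i)P(C_i\ge u)\,du=E\int_0^{Y_i}h(u)\lambda(u|\mathbf x_i)\,du. \tag{3.2}
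$$
In particular, $(I/n)\Lambda(g)=\mu(\lambda g-e^g)$.

**Lemma 1.** *Let $w$ be a function with $w\asymp1$, and let $\mathbf A=\mu(w\mathbf B\mathbf B^\top)$. Then the eigenvalues of $\mathbf A$ lie between two positive constants, and $\|\mathbf A^{-1}\|=O(1)$.*

*Proof.* By (3.1), the eigenvalues lie in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$. Thus $\mathbf R=\mathrm{Id}-\mathbf A/c_2$ has spectral norm at most $\gamma=1-c_1/c_2<1$. The $(j,k)$ entry of $\mathbf R^r$ is at most $\gamma^r$ in absolute value, and it is zero if $|j-k|_\infty>rm$. Since $\mathbf A^{-1}=c_2^{-1}\sum_{r\ge0}\mathbf R^r$,
$$
\|\mathbf A^{-1}\|\le c_2^{-1}\sum_{r\ge0}(2rm+1)^d\gamma^r=O(1).\qquad\square
$$

The next lemma is deterministic. We apply it once to $\Lambda$ and once to $\ell$.

**Lemma 2.** *Let $\nu$ be a finite measure on $\mathcal T\times\mathcal X$, $\mathbf A$ an invertible matrix and $\mathbf b$ a vector. Suppose that $\kappa\ge1$, $0\le\varepsilon\le1/(10\kappa^3)$ and*
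$$
\|\mathbf A^{-1}\|\le\kappa,\qquad \max_j\nu(B_j)\le\kappa,\qquad |\mathbf b|_\infty\le\varepsilon,\qquad \|\nu(\mathbf B\mathbf B^\top)-\mathbf A\|\le\varepsilon .
$$
*Then*
$$
L(\boldsymbol\tau)=\mathbf b\cdot\boldsymbol\tau-\nu(e^{g_{\boldsymbol\tau}}-1-g_{\boldsymbol\tau})
$$
*has a unique maximizer $\widetilde{\boldsymbol\tau}$ in $\mathbf R^I$, and*
$$
|\widetilde{\boldsymbol\tau}|_\infty\le2\kappa\varepsilon,\qquad |\widetilde{\boldsymbol\tau}-\mathbf A^{-1}\mathbf b|_\infty\le10\kappa^4\varepsilon^2 .
$$

*Proof.* The map $\Psi(\boldsymbol\tau)=\boldsymbol\tau+\mathbf A^{-1}\nabla L(\boldsymbol\tau)$ has $\Psi(\mathbf 0)=\mathbf A^{-1}\mathbf b$ and derivative
$$
\Psi'(\boldsymbol\tau)=\mathbf A^{-1}\big[\mathbf A-\nu(\mathbf B\mathbf B^\top)-\nu\big((e^{g_{\boldsymbol\tau}}-1)\mathbf B\mathbf B^\top\big)\big].
$$
On the cube $|\boldsymbol\tau|_\infty\le2\kappa\varepsilon$ we have $|g_{\boldsymbol\tau}|\le2\kappa\varepsilon\le1$, and so $|e^{g_{\boldsymbol\tau}}-1|\le4\kappa\varepsilon$. Also $\sum_k\nu(B_jB_k)=\nu(B_j)\le\kappa$. Hence, on this cube,
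$$
\|\Psi'(\boldsymbol\tau)\|\le\kappa(\varepsilon+4\kappa^2\varepsilon)\le5\kappa^3\varepsilon\le\tfrac12 .
$$
As $|\Psi(\mathbf 0)|_\infty\le\kappa\varepsilon$, the map $\Psi$ is a contraction of the cube into itself. Its fixed point $\widetilde{\boldsymbol\tau}$ satisfies $\nabla L(\widetilde{\boldsymbol\tau})=\mathbf 0$ and $|\widetilde{\boldsymbol\tau}-\Psi(\mathbf 0)|_\infty\le5\kappa^3\varepsilon\,|\widetilde{\boldsymbol\tau}|_\infty\le10\kappa^4\varepsilon^2$.

Finally, $\|\Psi'(\mathbf 0)\|<1$ shows that $\nu(\mathbf B\mathbf B^\top)$ is nonsingular. The Hessian $-\nu(e^{g_{\boldsymbol\tau}}\mathbf B\mathbf B^\top)$ of $L$ is therefore negative definite for every $\boldsymbol\tau$, so $\widetilde{\boldsymbol\tau}$ is the unique maximizer. $\square$

### Proof of (2.2)

Choose $\bar\phi\in G$ with $\|\bar\phi-\phi\|_\infty=\rho$, so that $e^{\bar\phi}\asymp1$. Then $(I/n)[\Lambda(\bar\phi+g_{\boldsymbol\tau})-\Lambda(\bar\phi)]$ is the function $L$ of Lemma 2 with
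$$
d\nu=e^{\bar\phi}\,d\mu,\qquad \mathbf b=\mu\big((\lambda-e^{\bar\phi})\mathbf B\big).
$$
Take $\mathbf A=\nu(\mathbf B\mathbf B^\top)$. By (3.1) and Lemma 1, the hypotheses hold with $\kappa=O(1)$ and $\varepsilon=O(\rho)$. Hence $\phi^*$ exists, is unique, and satisfies $\|\phi^*-\bar\phi\|_\infty=O(\rho)$. This proves (2.2) for $\phi$.

Now let $\phi_1,\phi_2$ be log-hazard functions bounded by a fixed constant. Let $\psi_1,\psi_2$ be the corresponding versions of any one of the five functions. The exponential function is Lipschitz on bounded sets, so (1.1) gives
$$
|\psi_1-\psi_2|(t|\mathbf x)=O\Big(|\phi_1-\phi_2|(t|\mathbf x)+\int_0^1|\phi_1-\phi_2|(u|\mathbf x)\,du\Big).
$$
Consequently,
$$
\|\psi_1-\psi_2\|_r=O(\|\phi_1-\phi_2\|_r),\qquad r=2,\infty. \tag{3.3}
$$
The remaining cases of (2.2) follow. In particular, $\lambda^*\asymp1$.

## 4 Proof of Theorem 2

Put $\eta=\sqrt{n^{-1}I\log I}$. Since $J\le I$, Condition 5 implies $IJ(\log I)^2=o(n)$, and so
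$$
\eta^2=o\big(\sqrt{I/(nJ)}\big),\qquad \eta\sqrt J\to0. \tag{4.1}
$$
Define
$$
U_i(g)=\delta_i\,g(Y_i|\mathbf x_i)-\int_0^{Y_i}(g\lambda^*)(u|\mathbf x_i)\,du,\qquad
\mathbf s=\frac In\sum_iU_i(\mathbf B),
$$
$$
\mathbf A=\mu(\lambda^*\mathbf B\mathbf B^\top)=\frac In\,\mathbf I(\boldsymbol\theta^*),\qquad
\widehat{\mathbf A}=\widehat\mu(\lambda^*\mathbf B\mathbf B^\top).
$$
The vector $\mathbf s$ is the rescaled score at $\boldsymbol\theta^*$, and $E\mathbf s=\mathbf 0$ because $\phi^*$ maximizes $\Lambda$. For $\mathbf a\in\mathbf R^I$, set
$$
Z(\mathbf a)=\mathbf a^\top\mathbf A^{-1}\mathbf s,\qquad \sigma^2(\mathbf a)=\mathbf a^\top\mathbf I(\boldsymbol\theta^*)^{-1}\mathbf a .
$$
By Lemma 1,
$$
\sigma^2(\mathbf a)=(I/n)\,\mathbf a^\top\mathbf A^{-1}\mathbf a\asymp(I/n)|\mathbf a|^2. \tag{4.2}
$$

**Lemma 3.** *For nonrandom $\mathbf a$, $Z(\mathbf a)$ is a sum of independent, mean zero random variables that are bounded by $O(\sigma(\mathbf a)\sqrt{I/n})$. Moreover,*
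$$
\operatorname{var}Z(\mathbf a)=[1+O(\rho)]\,\sigma^2(\mathbf a),\qquad EZ^4(\mathbf a)=O(\sigma^4(\mathbf a)).
$$

*Proof.* Let $g=(\mathbf A^{-1}\mathbf a)\cdot\mathbf B$. Since $E\mathbf s=\mathbf 0$, we have $Z(\mathbf a)=\sum_i\xi_i$ with $\xi_i=(I/n)[U_i(g)-EU_i(g)]$. The bound on $\xi_i$ follows from $\|g\|_\infty\le|\mathbf A^{-1}\mathbf a|=O(|\mathbf a|)$ and (4.2).

Fix $i$, suppress $i$ and $\mathbf x_i$, and put $W(t)=\int_0^tg\lambda^*$. Then $U=\delta g(Y)-W(Y)$ and $W^2(Y)=2\int_0^YgW\lambda^*$, so
$$
U^2=\delta\,(g^2-2gW)(Y)+2\int_0^YgW\lambda^* .
$$
By (3.2),
$$
EU=E\int_0^Yg(\lambda-\lambda^*),\qquad EU^2=E\int_0^Yg^2\lambda^*+E\int_0^Y(g^2-2gW)(\lambda-\lambda^*).
$$
Here $\|\lambda-\lambda^*\|_\infty=O(\rho)$ and $\max|W|=O(\int_0^1|g|)$. By the Schwarz inequality, both $(EU)^2$ and the last term are $O(\rho)\int_0^1g^2$. Since $\int_0^1g^2\asymp E\int_0^Yg^2\lambda^*$, we obtain $\operatorname{var}U=[1+O(\rho)]E\int_0^Yg^2\lambda^*$. Summing over $i$ gives
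$$
\operatorname{var}Z(\mathbf a)=[1+O(\rho)](I/n)\,\mu(\lambda^*g^2)=[1+O(\rho)]\,\sigma^2(\mathbf a).
$$
Finally, $EZ^4(\mathbf a)\le3[\operatorname{var}Z(\mathbf a)]^2+\sum_iE\xi_i^4$, and $\sum_iE\xi_i^4=O(\sigma^4(\mathbf a)I/n)$. $\square$

**Lemma 4.** *With probability tending to one, $\widehat{\boldsymbol\theta}$ exists and is unique. Also,*
$$
|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*|_\infty=O_p(\eta),\qquad |\widehat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf A^{-1}\mathbf s|_\infty=O_p(\eta^2).
$$

*Proof.* For some constant $c$, each entry of $\mathbf s$ and of $\widehat{\mathbf A}-\mathbf A$ is a sum of independent, mean zero terms bounded by $v=cI/n$, with total variance at most $v$. For $s_j=Z(\mathbf A\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector, this follows from Lemma 3 and (4.2). For $\widehat A_{jk}$, it holds because the uncentered terms lie in $[0,O(I/n)]$ and their means add up to $A_{jk}=O(1)$.

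By Bernstein's inequality, such a sum exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2vy/3)\}$. For $y=3\sqrt c\,\eta$, which is eventually less than one, this is at most $2I^{-3}$. There are $I+I^2$ entries, and each row of $\widehat{\mathbf A}-\mathbf A$ has at most $(2m+1)^d$ nonzero entries. Hence, with probability tending to one,
$$
|\mathbf s|_\infty\le\varepsilon\quad\text{and}\quad\|\widehat{\mathbf A}-\mathbf A\|\le\varepsilon,\qquad\text{where }\varepsilon=3\sqrt c\,(2m+1)^d\eta. \tag{4.3}
$$
Now $(I/n)[\ell(\phi^*+g_{\boldsymbol\tau})-\ell(\phi^*)]$ is the function $L$ of Lemma 2 with $d\nu=\lambda^*d\widehat\mu$ and $\mathbf b=\mathbf s$. We have $\nu(\mathbf B\mathbf B^\top)=\widehat{\mathbf A}$, and on the event (4.3),
$$
\nu(B_j)=\sum_k\widehat A_{jk}\le\mu(\lambda^*B_j)+\varepsilon=O(1).
$$
Lemmas 1 and 2 complete the proof. $\square$

**Lemma 5.** *Let $\Gamma$ be any function in the table of Section 2.5, and put $\mathbf a=\nabla\Gamma(\boldsymbol\theta^*)$. Uniformly in $(t,\mathbf x)$,*
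$$
\Gamma(\widehat{\boldsymbol\theta})-\Gamma(\boldsymbol\theta^*)=Z(\mathbf a)+O_p(\eta^2),\qquad |\nabla\Gamma(\widehat{\boldsymbol\theta})-\mathbf a|_1=O_p(\eta).
$$

*Proof.* Suppose $|\boldsymbol\theta-\boldsymbol\theta^*|_\infty\le1$. By (2.1) and (3.3), $\lambda_{\boldsymbol\theta}$, $S_{\boldsymbol\theta}$ and $f_{\boldsymbol\theta}$ are bounded and differ from their values at $\boldsymbol\theta^*$ by $O(|\boldsymbol\theta-\boldsymbol\theta^*|_\infty)$. Since $|\mathbf B|_1=1$, the same two statements hold for $\mathbf h_{\boldsymbol\theta}$ in the $\ell_1$ norm. The table now shows that
$$
|\mathbf a|_1=O(1),\qquad |\nabla\Gamma(\boldsymbol\theta)-\mathbf a|_1=O(|\boldsymbol\theta-\boldsymbol\theta^*|_\infty).
$$
By the mean value theorem, $\Gamma(\boldsymbol\theta)-\Gamma(\boldsymbol\theta^*)=\mathbf a\cdot(\boldsymbol\theta-\boldsymbol\theta^*)+O(|\boldsymbol\theta-\boldsymbol\theta^*|_\infty^2)$. Take $\boldsymbol\theta=\widehat{\boldsymbol\theta}$ and apply Lemma 4. $\square$

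### Proofs of (2.3)–(2.6)

Lemma 4 contains (2.5). By Lemma 3 and (4.2), $E|\mathbf A^{-1}\mathbf s|^2=\sum_jEZ^2(\mathbf e_j)=O(I^2/n)$. Hence, by Lemma 4 and (4.1),
$$
|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*|\le|\mathbf A^{-1}\mathbf s|+\sqrt I\,O_p(\eta^2)=O_p(I/\sqrt n),
$$
which is (2.3). Now (2.1) gives (2.4) and (2.6) for $\phi$, and (3.3) extends them to $\lambda$ and $f$.

### Proof of (2.7)

Fix $\mathbf x$, and write $\mathbf h(t)=\mathbf h_{\boldsymbol\theta^*}(t|\mathbf x)$, $X(t)=Z(\mathbf h(t))$ and $\zeta=\sqrt{J^M/n}=\sqrt{I/(nJ)}$. By Lemma 5 and (4.1),
$$
\widehat H(t|\mathbf x)-H^*(t|\mathbf x)=X(t)+o_p(\zeta)\quad\text{uniformly in }t.
$$
The entries of $\mathbf h(t)-\mathbf h(t')$ are $O(1/J)$, and their absolute values add up to $O(|t-t'|)$. Thus $|\mathbf h(t)-\mathbf h(t')|^2=O(|t-t'|/J)$, and Lemma 3 and (4.2) give
$$
E|X(t)-X(t')|^4=O(\zeta^4|t-t'|^2).
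$$
Let $D_r$ be the largest absolute increment of $X$ over the $2^r$ dyadic intervals of length $2^{-r}$. Then $ED_r^4=O(2^r\zeta^44^{-r})$, so $ED_r=O(\zeta2^{-r/4})$. Since $X$ is continuous and $X(0)=0$, the binary expansion of $t$ shows that $|X(t)|\le\sum_{r\ge0}D_r$. Hence $E\max_t|X(t)|=O(\zeta)$. This proves (2.7) for $H$. The case of $S$ follows from $|\widehat S-S^*|\le|\widehat H-H^*|$.

## 5 Proof of Theorem 3

Put $\mathbf a=\nabla\Gamma(\boldsymbol\theta^*)$, so that $\mathrm{ASD}=\sigma(\mathbf a)$. We first show that, for some $c>0$ that may depend on $t$,
$$
|\mathbf a|\ge cJ^{-1/2}. \tag{5.1}
$$
Note that $\lambda^*$, $S^*$ and $f^*$ are bounded away from zero.

For $\psi=\phi,\lambda,f$, we use the fact that at most $(m+1)^d$ entries of $\mathbf B(t|\mathbf x)$ are nonzero, so that $|\mathbf B|_\infty\ge(m+1)^{-d}$. Since $|\mathbf h(t)|_\infty=O(1/J)$, the table shows that $|\mathbf a|$ is even bounded away from zero.

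For $\psi=H,S$, the vector $\mathbf h(t)$ has at most $(m+1)^MJ$ nonzero entries, and their sum is $H^*(t|\mathbf x)\asymp t>0$. The Schwarz inequality gives (5.1).

### Proof of the first part of (2.8)

By (4.1), (4.2) and (5.1), $\eta^2=o(\sigma(\mathbf a))$. Lemma 5 therefore gives
$$
\frac{\widehat\psi(t|\mathbf x)-\psi^*(t|\mathbf x)}{\mathrm{ASD}}=\frac{Z(\mathbf a)}{\sigma(\mathbf a)}+o_p(1).
$$
By Lemma 3, $Z(\mathbf a)/\sigma(\mathbf a)$ is a sum of independent, mean zero terms bounded by $O(\sqrt{I/n})=o(1)$, and its variance tends to one. By Lindeberg's theorem it converges in distribution to $N(0,1)$.

### Proof of the second part of (2.8)

Put $\widehat{\mathbf a}=\nabla\Gamma(\widehat{\boldsymbol\theta})$ and $\Delta=\|\widehat\phi-\phi^*\|_\infty=o_p(1)$. Since $e^{-\Delta}\lambda^*\le\widehat\lambda\le e^{\Delta}\lambda^*$, we have
$$
e^{-\Delta}\mathbf I(\boldsymbol\theta^*)\le\mathbf I(\widehat{\boldsymbol\theta})\le e^{\Delta}\mathbf I(\boldsymbol\theta^*)
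$$
as quadratic forms. Inversion reverses this order, so $\mathrm{SE}=[1+o_p(1)]\,\sigma(\widehat{\mathbf a})$. As $\sigma$ is a norm, (4.2), Lemma 5, (5.1) and (4.1) give
$$
\Big|\frac{\sigma(\widehat{\mathbf a})}{\sigma(\mathbf a)}-1\Big|\le\frac{\sigma(\widehat{\mathbf a}-\mathbf a)}{\sigma(\mathbf a)}=O\Big(\frac{|\widehat{\mathbf a}-\mathbf a|_1}{|\mathbf a|}\Big)=O_p(\eta\sqrt J)=o_p(1).
$$
Theorem 3 is proved.

**Remark 1.** Condition 4 was used only through the continuity of $\phi$. Condition 5 was used only through $I\to\infty$ and $IJ(\log I)^2=o(n)$. All three theorems therefore hold under these weaker assumptions. For (2.5) and (2.6), the growth condition $I\log I=o(n)$ suffices. For (2.3), (2.4) and the cases $\phi,\lambda,f$ of Theorem 3, $I(\log I)^2=o(n)$ suffices, since in those three cases $|\mathbf a|$ is bounded away from zero.

**Remark 2.** The matrix $\mathbf I(\widehat{\boldsymbol\theta})$ involves the unknown probabilities $P(Y_i\ge u)$. It may be replaced in $\mathrm{SE}$ by the observed information $(n/I)\,\widehat\mu(\widehat\lambda\mathbf B\mathbf B^\top)$. Indeed, the latter lies between $e^{-\Delta}(n/I)\widehat{\mathbf A}$ and $e^{\Delta}(n/I)\widehat{\mathbf A}$. The symmetric matrix $\widehat{\mathbf A}-\mathbf A$ has spectral norm at most $\|\widehat{\mathbf A}-\mathbf A\|=O_p(\eta)$, so Lemma 1 gives $\mathrm{SE}=[1+o_p(1)]\,\sigma(\widehat{\mathbf a})$ as before.
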